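\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}

\title[Single-Call Splitting in Every Reflexive Banach Space]
{Strong Convergence of Two Single-Call Splitting Methods for Monotone Inclusions in Every Reflexive Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bregman resolvent; forward-reflected-backward splitting; hemicontinuous operator; monotone inclusion; reflexive Banach space; strong convergence}
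\subjclass[2020]{47H05; 47J25; 49J40; 65K15}

\begin{abstract}
We give two methods for finding a zero of $\A+\B$, where $\A$ is monotone and hemicontinuous and $\B$ is maximal monotone, in an arbitrary real reflexive Banach space. An iteration uses one value of $\A$ and one Bregman resolvent of $\B$. The iterates converge strongly to the Bregman projection of the starting point onto the solution set. The convergence theorem of Izuchukwu, Reich and Shehu for the Bregman forward-reflected-backward method asserts weak convergence, requires $\A$ to be Lipschitz continuous, and requires a strongly convex kernel, which does not exist even on $L^p$ with $p>2$. Our kernel need not be uniformly convex or uniformly smooth, and every reflexive space carries one. Under their hypotheses, our second method eventually becomes an anchored form of theirs, with rate $o(1/\sqrt n)$. We also obtain rates for H\"older continuous operators and $p$-uniformly convex kernels, and give an application to generalized Nash equilibria.
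\end{abstract}

\maketitle

\section{Introduction}\label{Se1}

Let $\X$ be a real reflexive Banach space with dual $\X^*$. Given a monotone operator $\A:\X\to\X^*$ and a maximal monotone operator $\B:\X\to2^{\X^*}$, we study the Monotone Inclusion Problem (MIP)
\begin{equation}\label{MIP}
\mbox{find } v\in\X \mbox{ such that } 0\in(\A+\B)v,
\end{equation}
and write $S$ for its solution set. Variational inequalities, convex-concave saddle point problems and quasilinear elliptic problems are among its instances. The classical existence theory for \eqref{MIP} asks of $\X$ only reflexivity, and its only continuity requirement on $\A$ is hemicontinuity. Forward-backward methods, which use $\A$ through its values and $\B$ through its resolvent, have needed considerably more.

In Hilbert space, Tseng \cite{Tseng} solved \eqref{MIP} for an $L$-Lipschitz operator $\A$ with two values of $\A$ per iteration. Malitsky and Tam \cite{MT} reduced this to one value by means of their forward-reflected-backward method. Tseng's method was carried over to $2$-uniformly convex and uniformly smooth spaces by Shehu \cite{Shehu}, and to Bregman distances with a strongly convex kernel by Sunthrayuth {\it et al.} \cite{Sun}. Izuchukwu, Reich and Shehu \cite{IRS} then proposed the iteration
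\begin{equation}\label{FRB}
v_{n+1}=(\nabla g+\mu\B)^{-1}\big(\nabla g(v_n)-\mu(2\A v_n-\A v_{n-1})\big),
\end{equation}
together with a self-adaptive variant. Their main theorem \cite[Theorem 4.2]{IRS} states that $\{v_n\}$ converges weakly to a point of $S$ if $S\ne\emptyset$, $\A$ is $L$-Lipschitz, the Legendre kernel $g$ is $\gamma$-strongly convex and uniformly Fr\'echet differentiable, and $0<\mu<\gamma/(2L)$. For strong convergence they assume that $\A$ or $\B$ is strongly monotone.

The method has since been refined in Hilbert space. Izuchukwu {\it et al.} \cite{IRST} added an anchor and obtained strong convergence for Lipschitz $\A$. Mu\~noz Garc\'ia and Rold\'an \cite{MR} introduced a linesearch that gives weak convergence when $\A$ is uniformly continuous on weakly compact sets. Ou, Themelis and Latafat \cite{OTL} treated locally Lipschitz operators without a linesearch when $\X=\mathbb R^d$ and $\B$ is a subdifferential. Shehu \cite{Shehu26} showed that the bound $1/(2L)$ on a constant step size is sharp. In reflexive spaces, the Bregman forward-backward method of B\`ui and Combettes \cite{BC} rests on a cocoercivity-type inequality linking the operators to the kernel. The method of Combettes and Nguyen \cite{CN} uses the resolvents of both operators, and its strong convergence is proved under uniform convexity and smoothness conditions on the kernels.

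Strong convexity of the kernel is a restriction on the space. It excludes $\ell^p$, $L^p$ and $W^{1,p}$ for every $p>2$, and it cannot simply be dropped in \eqref{FRB} (see Remark \ref{kernels}). This raises the following question.

\smallskip
\noindent{\it Can \eqref{MIP} be solved in every reflexive Banach space with one value of $\A$ and one Bregman resolvent of $\B$ per iteration?}
\smallskip

We show that it can. Our main result, Theorem \ref{main}, improves \cite[Theorem 4.2]{IRS} in three respects.
\begin{itemize}
\item Strong convexity and uniform smoothness of $g$ are removed. We ask that $g$ and $g^*$ be Fr\'echet differentiable and bounded on bounded sets. Such a kernel exists on every reflexive space, including those with no equivalent uniformly convex norm.
\item Lipschitz continuity of $\A$ is replaced by hemicontinuity, and $\A$ may be unbounded on bounded sets.
\item The convergence is strong, the limit is identified, and no strong monotonicity is assumed.
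\end{itemize}
To our knowledge, no forward-backward method was known to converge for \eqref{MIP} in every reflexive space, even weakly and even for Lipschitz $\A$. The theorem concerns modified iterations, and we make no such claim for \eqref{FRB} itself. However, under the hypotheses of \cite{IRS} our second method turns into \eqref{FRB} with an anchor, and the rate $\mathcal O(1/\sqrt n)$ of \cite{IRS} becomes $o(1/\sqrt n)$.

Several ingredients are borrowed. The anchor is Halpern's \cite{Halpern}, and its weights are as in Nesterov's dual averaging \cite{Nes09}. The primal-dual direction comes from projective splitting \cite{ES,JE,CN}. Step size tests with a tolerance appear in \cite{Nes15}, and the use of weighted averages to locate solutions goes back to Bruck \cite{Bruck}. The main new point is Lemma \ref{clock}, which replaces uniform convexity. If the step sizes were summable, the iterates would converge in norm, and continuity of $\nabla g$ and $\nabla g^*$ at the limit would keep the step sizes away from zero. An auxiliary dual variable with a growing weight makes this argument available for an arbitrary maximal monotone $\B$.

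Section \ref{Se2} collects the facts we need, and Section \ref{Se3} describes the two methods. Strong convergence and rates are proved in Section \ref{Se4}. Section \ref{Se5} contains an application, and Section \ref{Se6} concludes.

\section{Preliminaries}\label{Se2}

We write $g^*$ for the Fenchel conjugate of $g$ and $G(\B)$ for the graph of $\B$. An operator $\A:\X\to\X^*$ is {\it hemicontinuous} if $s\mapsto\langle\A(x+sy),z\rangle$ is continuous on $\mathbb R$ for all $x,y,z\in\X$. We call a convex function $g:\X\to\mathbb R$ an {\it admissible kernel} if both $g$ and $g^*$ are real-valued, bounded on bounded sets and Fr\'echet differentiable.

Let $g$ be admissible. By standard convex analysis \cite{BV}, $g$ is strictly convex, and the maps $\nabla g$ and $\nabla g^*$ are mutually inverse, norm-to-norm continuous and bounded on bounded sets. Since $g(x)\ge R\|x\|-\sup_{\|\xi\|\le R}g^*(\xi)$ for every $R>0$, the function $g$ is {\it strongly coercive}: $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The Bregman distance is
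\begin{equation}\label{Dg}
D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle=g(x)+g^*(\nabla g(y))-\langle\nabla g(y),x\rangle\ge0 .
\end{equation}
It satisfies the three point identity
\begin{equation}\label{3P}
D_g(x,z)=D_g(x,y)+D_g(y,z)+\langle\nabla g(y)-\nabla g(z),x-y\rangle,
\end{equation}
and in particular
\begin{equation}\label{2P}
D_g(x,y)+D_g(y,x)=\langle\nabla g(x)-\nabla g(y),x-y\rangle .
\end{equation}
For fixed $u$, the function $D_g(\cdot,u)$ is continuous, strictly convex and strongly coercive. Its unique minimizer over a nonempty closed convex set $\CC$ is the Bregman projection $\Proj^g_\CC(u)$.

\begin{remark}\label{kernels}${}$
\begin{enumerate}
\item[(i)] {\it Every reflexive space has an admissible kernel.} By Troyanski's theorem \cite{Troyanski} (see also \cite[Chapter VII]{DGZ}), $\X$ has an equivalent norm $|\cdot|$ such that both it and its dual norm are locally uniformly convex. Both norms are then Fr\'echet differentiable away from the origin, so $g=\frac12|\cdot|^2$ is admissible.

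\item[(ii)] On $L^p$, $1<p<\infty$, one can take $g=\frac1p\|\cdot\|^p$. On the $\ell^2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_k)$, $k\ge2$, one can take $g=\frac12\|\cdot\|^2$. Here $\nabla g$ and $\nabla g^*$ act on each block as explicit continuous norm-preserving maps, and hence are continuous. This space contains the spaces $\ell_\infty^k$ uniformly, so it has no equivalent uniformly convex norm.

\item[(iii)] The kernels $g:\X\to\mathbb R$ of \cite{IRS} are admissible. Strong convexity makes $\nabla g^*$ Lipschitz on $\X^*$. Uniform Fr\'echet differentiability bounds the second differences of $g$ with a small fixed increment, and summing them along rays bounds $g$ on balls.

\item[(iv)] Suppose that $g$ is $\gamma$-strongly convex. Averaging $g(\sum_{i=1}^N\pm h_i)$ over all signs gives at least $g(0)+\frac\gamma2\sum_i\|h_i\|^2$. In $\ell^p$ with $p>2$, the choice $h_i=\rho N^{-1/p}e_i$ shows that $g$ is unbounded on the ball of radius $\rho$, for every $\rho>0$. So no space containing $\ell^p$, $p>2$, has a continuous strongly convex kernel.

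\item[(v)] Take $\X=\mathbb R$, $\A x=x$, $\B=0$ and the admissible kernel $g(x)=x^4/4$. For every $\mu>0$, iteration \eqref{FRB} has the cycle $v_n=(-1)^n\sqrt{3\mu/2}$.
\end{enumerate}
\end{remark}

\begin{lemma}\label{Dsmall}
Let $g$ be admissible, $z\in\X$ and $\{v_n\}\subset\X$. If $\{D_g(z,v_n)\}$ is bounded, then $\{\nabla g(v_n)\}$ and $\{v_n\}$ are bounded. If $D_g(z,v_n)\to0$, then $v_n\to z$ strongly.
\end{lemma}
\begin{proof}
By \eqref{3P}, $0\le D_g(z+h,v_n)=D_g(z+h,z)+D_g(z,v_n)+\langle\nabla g(z)-\nabla g(v_n),h\rangle$. Hence, for every $s>0$,
\[
s\|\nabla g(v_n)-\nabla g(z)\|\le D_g(z,v_n)+\sup_{\|h\|\le s}D_g(z+h,z).
\]
The supremum is finite, and it is $o(s)$ as $s\to0$. This proves boundedness of $\{\nabla g(v_n)\}$ in the first case and $\nabla g(v_n)\to\nabla g(z)$ in the second. Now apply $\nabla g^*$.
\end{proof}

\begin{lemma}[{\cite[Corollary 2.10 and Proposition 2.11]{CN}}]\label{res}
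Let $g$ be admissible, let $\B$ be maximal monotone and let $\mu>0$. Then $(\nabla g+\mu\B)^{-1}$ is defined on all of $\X^*$ and is bounded on bounded sets.
\end{lemma}

This map is single-valued because $g$ is strictly convex. It equals $\Res^g_{\mu\B}\circ\nabla g^*$, where $\Res^g_{\mu\B}=(\nabla g+\mu\B)^{-1}\circ\nabla g$ is the Bregman resolvent.

\begin{lemma}[\cite{Rock69,Rock70}]\label{max}
Let $\A:\X\to\X^*$ be monotone. Then $\A$ is bounded on a neighborhood of each point. If, in addition, $\A$ is hemicontinuous and $\B$ is maximal monotone, then $\A+\B$ is maximal monotone. In particular, $S$ is closed and convex.
\end{lemma}

\section{Proposed Methods}\label{Se3}

The following conditions are in force from now on.

\begin{ass}\label{ass}
$\X$ is a real reflexive Banach space, and
\begin{itemize}
\item[(a)] $g$ is an admissible kernel on $\X$;
\item[(b)] $\A:\X\to\X^*$ is monotone and hemicontinuous;
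\item[(c)] $\B:\X\to2^{\X^*}$ is maximal monotone.
\end{itemize}
\end{ass}

Both methods update a number $t_n$, an iterate $v_n\in\X$ and an auxiliary point $r_n\in\X$, whose image $\nabla g(r_n)$ serves as a dual variable. They start from arbitrary $t_1\ge2$, $v_1=u\in\X$ and $r_1\in\X$. Iteration $n$ selects a point $x_n\in\X$, a pair $(y_n,b_n)\in G(\B)$ and a step size $\tau_n>0$, and sets
\begin{equation}\label{update}
\begin{cases}
t_{n+1}=t_n+\tau_n,\\[2pt]
v_{n+1}=\nabla g^*\Big(\dfrac{t_n\nabla g(v_n)+\tau_n\nabla g(u)}{t_{n+1}}-\tau_n(\A x_n+b_n)\Big),\\[6pt]
r_{n+1}=r_n+\tau_nt_{n+1}(x_n-y_n).
\end{cases}
\end{equation}
The first method uses a fixed resolvent parameter, on which there is no restriction.

\medskip\hrule
\begin{alg}\label{al1}
Fix $\mu>0$. For $n\ge1$, set $x_n=v_n$ and
\[
y_n=(\nabla g+\mu\B)^{-1}\big(\nabla g(v_n)+\mu\nabla g(r_n)\big),\qquad
b_n=\nabla g(r_n)+\frac{\nabla g(v_n)-\nabla g(y_n)}{\mu}.
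\]
Apply \eqref{update} with the largest $\tau_n\in\{\mu,\mu/2,\mu/4,\dots\}$ for which
\begin{equation}\label{test1}
t_{n+1}D_g(v_n,v_{n+1})+D_g(r_{n+1},r_n)\le\frac{\tau_n}{\log t_{n+1}}.
\end{equation}
\end{alg}
\hrule\medskip

We call this a {\it basic iteration with parameter $\mu$}. The second method takes forward-reflected-backward steps. It resorts to basic iterations only when its step size has become exponentially small in $t_n$.

\medskip\hrule
\begin{alg}\label{al2}
Fix $\mu>0$ and $\sigma\in(0,1)$. Run the following stages $j=0,1,2,\dots$, where $\mu_j=2^{-j}\mu$.
\begin{itemize}
\item[(a)] While $t_n<j$, perform basic iterations with parameter $\mu_j$.
\item[(b)] Let $m$ be the current index. For $n=m,m+1,\dots$, put $\hat x_n=v_m$ if $n=m$ and $\hat x_n=x_{n-1}$ if $n>m$. Compute
\[
\zeta_n=\frac{t_n\nabla g(v_n)+\mu_j\nabla g(u)}{t_n+\mu_j}-\mu_j\A\hat x_n,\quad
x_n=y_n=(\nabla g+\mu_j\B)^{-1}\zeta_n,\quad
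b_n=\frac{\zeta_n-\nabla g(x_n)}{\mu_j},
\]
and apply \eqref{update} with $\tau_n=\mu_j$. Accept this {\rm reflected iteration} if
\begin{equation}\label{test2}
\sum_{k=m}^n\Big[t_{k+1}D_g(x_k,v_{k+1})-t_kD_g(x_k,v_k)+\sigma t_kD_g(x_k,\hat x_k)\Big]\le\sum_{k=m}^n\frac{\mu_j}{\log t_{k+1}}.
\end{equation}
Otherwise discard it, and begin stage $j+1$ from $(t_n,v_n,r_n)$.
\end{itemize}
\end{alg}
\hrule\medskip

\begin{remark}\label{cost}${}$
\begin{itemize}
\item The search in \eqref{test1} involves only the kernel, because $\A v_n$, $y_n$ and $b_n$ do not depend on $\tau_n$. Thus Algorithm \ref{al1} uses exactly one value of $\A$ and one resolvent per iteration.
\item In Algorithm \ref{al2}, each stage costs in addition the value $\A v_m$ and at most one discarded iteration. By Lemma \ref{clock} below, $n$ iterations use $n+o(n)$ values of $\A$ and $n+o(n)$ resolvents.
\item Both methods store a fixed number of vectors. Neither needs any constant associated with $\A$ or $g$, or any projection onto an outer approximation of $S$.
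\item In a reflected iteration we have $r_{n+1}=r_n$ and
\begin{equation}\label{refl}
\nabla g(v_{n+1})=\nabla g(x_n)-\mu_j(\A x_n-\A\hat x_n).
\end{equation}
Hence the points $x_n$ of part (b) follow \eqref{FRB} with an anchor; see \eqref{AFRB}.
\end{itemize}
\end{remark}

\section{Convergence Results}\label{Se4}

\subsection{Strong Convergence}
We treat the two methods together. The first lemma says that small step sizes pass the test \eqref{test1}, locally uniformly in the data.

\begin{lemma}\label{local}
Let $\bar v,\bar r\in\X$ and $M\ge2$. There is $\eta>0$ with the following property. If, at a basic iteration,
\[
\|\nabla g(v_n)-\nabla g(\bar v)\|\le\eta,\qquad\|r_n-\bar r\|\le\eta,\qquad
\max\{t_n,\|\A v_n+b_n\|,\|v_n-y_n\|\}\le M,
\]
then \eqref{test1} holds for every trial value $\tau_n\in(0,\eta]$. In particular, the search for $\tau_n$ always terminates.
\end{lemma}
\begin{proof}
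Let $\eta\le1$. From \eqref{update},
\begin{equation}\label{incr}
\nabla g(v_{n+1})-\nabla g(v_n)=\tau_n\Big(\frac{\nabla g(u)-\nabla g(v_n)}{t_{n+1}}-\A v_n-b_n\Big).
\end{equation}
So there is $M'$, depending only on $M$, $\bar v$ and $u$, such that $\|\nabla g(v_{n+1})-\nabla g(v_n)\|\le M'\tau_n$ and $\|r_{n+1}-r_n\|\le M'\tau_n$. By \eqref{2P}, the left-hand side of \eqref{test1} is at most
\[
\tau_nM'\big[(M+1)\|v_{n+1}-v_n\|+\|\nabla g(r_{n+1})-\nabla g(r_n)\|\big].
\]
Both $\nabla g(v_n)$ and $\nabla g(v_{n+1})$ lie within $(1+M')\eta$ of $\nabla g(\bar v)$, and both $r_n$ and $r_{n+1}$ lie within $(1+M')\eta$ of $\bar r$. Since $\nabla g^*$ is continuous at $\nabla g(\bar v)$ and $\nabla g$ is continuous at $\bar r$, the last display is at most $\tau_n/\log(M+1)\le\tau_n/\log t_{n+1}$ when $\eta$ is small. For the final assertion, take $\bar v=v_n$, $\bar r=r_n$ and $M$ large.
\end{proof}

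For $(z,q)\in\X\times\X^*$, define
\[
E_n(z,q):=t_nD_g(z,v_n)+D_g(r_n,\nabla g^*(q))\ge0 .
\]
Put $s_n:=\sigma t_nD_g(x_n,\hat x_n)$ if iteration $n$ is reflected, and $s_n:=0$ if it is basic. Let $\Li(t):=\int_2^t ds/\log s$, so that $\Li(t)/t\to0$ as $t\to\infty$.

\begin{lemma}\label{energy}
Suppose that either algorithm has completed $n$ iterations. Then, for all $(z,q)\in G(\B)$,
\begin{multline}\label{master}
E_{n+1}(z,q)+\sum_{k=1}^n\Big[s_k+\tau_kD_g(x_k,u)+\tau_kt_{k+1}\langle\A x_k+q,x_k-z\rangle\Big]\\
\le t_{n+1}D_g(z,u)+D_g(r_1,\nabla g^*(q))+\Li(t_{n+1}).
\end{multline}
\end{lemma}
\begin{proof}
Fix $k\le n$ and consider, on $\X\times\X^*$, the function
\[
\Phi(z,q):=E_{k+1}(z,q)-E_k(z,q)-\tau_kD_g(z,u).
\]
When we expand it by the second formula in \eqref{Dg}, the terms $g(z)$ and $g^*(q)$ cancel. Thus $\Phi$ is affine, and by \eqref{update} its linear part is
\[
(z,q)\mapsto\tau_kt_{k+1}\big[\langle\A x_k+b_k,z\rangle-\langle q,x_k-y_k\rangle\big].
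\]
Set $\delta_k:=E_{k+1}(x_k,b_k)-E_k(x_k,b_k)$. Comparing $\Phi(z,q)$ with $\Phi(x_k,b_k)$, we obtain
\begin{align*}
\Phi(z,q)&=\delta_k-\tau_kD_g(x_k,u)-\tau_kt_{k+1}\big[\langle\A x_k+b_k,x_k-z\rangle+\langle q-b_k,x_k-y_k\rangle\big]\\
&=\delta_k-\tau_kD_g(x_k,u)-\tau_kt_{k+1}\big[\langle\A x_k+q,x_k-z\rangle+\langle b_k-q,y_k-z\rangle\big].
\end{align*}
If $(z,q)\in G(\B)$, then $\langle b_k-q,y_k-z\rangle\ge0$. We sum over $k$ and use $v_1=u$. This gives \eqref{master}, provided that
\begin{equation}\label{budget}
\sum_{k=1}^n(\delta_k+s_k)\le\sum_{k=1}^n\frac{\tau_k}{\log t_{k+1}},
\end{equation}
because the right-hand side of \eqref{budget} is at most $\Li(t_{n+1})$.

If iteration $k$ is basic, then $x_k=v_k$, and \eqref{3P} gives
\[
\delta_k=t_{k+1}D_g(v_k,v_{k+1})+D_g(r_{k+1},r_k)+\langle\nabla g(r_k)-b_k,r_{k+1}-r_k\rangle .
\]
The last term is a positive multiple of $\langle\nabla g(y_k)-\nabla g(v_k),v_k-y_k\rangle\le0$. Hence $\delta_k\le\tau_k/\log t_{k+1}$ by \eqref{test1}.

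If iteration $k$ is reflected, then $r_{k+1}=r_k$, so $\delta_k+s_k$ is the bracket in \eqref{test2}. In each stage, apply \eqref{test2} at the last accepted reflected iteration with index at most $n$. Adding these inequalities to those for the basic iterations yields \eqref{budget}.
\end{proof}

\begin{lemma}\label{clock}
Both algorithms perform infinitely many iterations, and $t_n\to\infty$. If iteration $n$ of Algorithm \ref{al2} belongs to stage $j(n)$, then $j(n)=o(n)$.
\end{lemma}
\begin{proof}
We first rule out the following situation:
\begin{equation}\label{zeno}
\begin{gathered}
\mbox{there are infinitely many iterations, $t_n\le T<\infty$ for all $n$,}\\
\mbox{and from some index on all iterations are basic with the same parameter $\mu'$.}
\end{gathered}
\end{equation}
Assume \eqref{zeno}, so that $\sum_n\tau_n\le T$, and fix any $(z,q)\in G(\B)$. By Lemma \ref{max} there are $\rho,K>0$ such that $\|\A(z+h)\|\le K$ for $\|h\|\le\rho$. For such $h$ and all $x\in\X$, monotonicity gives
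\[
\langle\A x,x-z-h\rangle\ge\langle\A(z+h),x-z-h\rangle\ge-K(\|x-z\|+\rho).
\]
Taking the supremum of $\langle \A x,h\rangle$ over these $h$, we get
\[
\langle\A x+q,x-z\rangle\ge\rho\|\A x\|-(K+\|q\|)\|x-z\|-K\rho .
\]
The function $D_g(\cdot,u)$ is nonnegative and strongly coercive, and $1\le t_{k+1}\le T$. So there is a constant $C$ such that
\[
D_g(x_k,u)+t_{k+1}\langle\A x_k+q,x_k-z\rangle\ge\rho\|\A x_k\|-C\qquad\forall k.
\]
Inserting this in \eqref{master}, we find that
\begin{equation}\label{finite}
\sup_nE_n(z,q)<\infty\qquad\mbox{and}\qquad\sum_k\tau_k\|\A x_k\|<\infty .
\end{equation}
By the first bound, Lemma \ref{Dsmall} and strong coercivity, the sequences $\{v_n\}$, $\{\nabla g(v_n)\}$ and $\{r_n\}$ are bounded. Since $\nabla g$ is bounded on bounded sets and the parameter $\mu'$ is fixed, Lemma \ref{res} shows that $\{y_n\}$ and $\{b_n\}$ are bounded. Now \eqref{incr}, \eqref{update} and \eqref{finite} give
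\[
\sum_n\|\nabla g(v_{n+1})-\nabla g(v_n)\|<\infty,\qquad\sum_n\|r_{n+1}-r_n\|<\infty .
\]
Hence there are $\bar v,\bar r\in\X$ such that $\nabla g(v_n)\to\nabla g(\bar v)$, $v_n\to\bar v$ and $r_n\to\bar r$ strongly. As $\A$ is bounded near $\bar v$, the sequence $\{\A v_n\}$ is bounded. Lemma \ref{local} therefore applies, with a single $\eta$, to all large $n$. It gives $\tau_n\ge\min\{\mu',\eta/2\}$, which contradicts $\sum_n\tau_n\le T$. Thus \eqref{zeno} is impossible, and the lemma is proved for Algorithm \ref{al1}.

For Algorithm \ref{al2}, it follows that part (a) of every stage is finite. If there is a last stage, then its part (b) runs forever with a constant step size, and all assertions are clear. Otherwise every stage $j$ reaches part (b), at which moment $t_n\ge j$. So there are infinitely many iterations, $t_n\to\infty$ and $j(n)\to\infty$. In this case $\tau_n\le\mu_{j(n)}\to0$, whence $j(n)\le t_n+1=o(n)$.
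\end{proof}

We shall use the weighted averages
\[
\bar x_n:=\frac1{\Lambda_n}\sum_{k=1}^n\tau_kt_{k+1}x_k,\qquad\mbox{where}\quad\Lambda_n:=\sum_{k=1}^n\tau_kt_{k+1}\ge\frac{t_{n+1}^2-t_1^2}{2}.
\]

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\{v_n\}$ be generated by Algorithm \ref{al1} or Algorithm \ref{al2} with any $\mu>0$.
\begin{enumerate}
\item[(i)] If $S\ne\emptyset$, then $\{v_n\}$ converges strongly to $\Proj^g_S(u)$. Moreover, $\sum_{k=1}^ns_k=o(t_{n+1})$.
\item[(ii)] If $S=\emptyset$, then $\|\bar x_n\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(z,q)\in G(\B)$. Monotonicity of $\A$ gives $\langle\A x_k+q,x_k-z\rangle\ge\langle\A z+q,x_k-z\rangle$. Dropping the nonnegative terms in \eqref{master}, we obtain
\begin{equation}\label{gap}
\langle\A z+q,\bar x_n-z\rangle\le\frac{2\big[t_{n+1}D_g(z,u)+D_g(r_1,\nabla g^*(q))+\Li(t_{n+1})\big]}{t_{n+1}^2-t_1^2}.
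\end{equation}
The right-hand side tends to $0$ by Lemma \ref{clock}. So if a subsequence of $\{\bar x_n\}$ converges weakly to $x$, then $\langle w,z-x\rangle\ge0$ for all $(z,w)\in G(\A+\B)$, and $x\in S$ by Lemma \ref{max}. Since $\X$ is reflexive, (ii) follows.

Now let $S\ne\emptyset$, and put $z^*:=\Proj^g_S(u)$ and $d:=D_g(z^*,u)$. Fix a real number $c<d$. The set $\{x:D_g(x,u)\le c\}$ is weakly compact and disjoint from $S$. By the preceding paragraph, it contains $\bar x_n$ for only finitely many $n$. Convexity of $D_g(\cdot,u)$ then gives
\[
P_n:=\sum_{k=1}^n\tau_kt_{k+1}\big(D_g(x_k,u)-c\big)\ge\Lambda_n\big(D_g(\bar x_n,u)-c\big)\ge0
\]
for all large $n$. Summation by parts, with $P_0=0$, yields
\[
\sum_{k=1}^n\tau_k\big(D_g(x_k,u)-c\big)=\sum_{k=1}^n\frac{P_k-P_{k-1}}{t_{k+1}}
=\frac{P_n}{t_{n+1}}+\sum_{k=1}^{n-1}P_k\Big(\frac1{t_{k+1}}-\frac1{t_{k+2}}\Big).
\]
Only finitely many $P_k$ are negative, so this expression is bounded below in $n$. Hence there is a constant $C$ such that
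\[
\sum_{k=1}^n\tau_kD_g(x_k,u)\ge c\,t_{n+1}-C\qquad\forall n.
\]
We insert this in \eqref{master} with $(z,q)=(z^*,-\A z^*)\in G(\B)$. Since $\langle\A x_k-\A z^*,x_k-z^*\rangle\ge0$, we arrive at
\[
t_{n+1}D_g(z^*,v_{n+1})+\sum_{k=1}^ns_k\le(d-c)\,t_{n+1}+C+D_g\big(r_1,\nabla g^*(-\A z^*)\big)+\Li(t_{n+1}).
\]
Divide by $t_{n+1}$, let $n\to\infty$, and then let $c\uparrow d$. This shows that $D_g(z^*,v_n)\to0$ and $\sum_{k\le n}s_k=o(t_{n+1})$. By Lemma \ref{Dsmall}, $v_n\to z^*$ strongly.
\end{proof}

\begin{remark}${}$
\begin{itemize}
\item The proof uses neither weak sequential continuity of $\nabla g$ nor an Opial-type inequality for $D_g$. The last step of the proof in \cite{IRS} relies on such an inequality.
\item Hemicontinuity served only to make $\A+\B$ maximal. Theorem \ref{main} therefore remains true for a set-valued maximal monotone $\A$ with domain $\X$, if the algorithms are run with any selection of $\A$. The sum is again maximal by \cite{Rock70}, inequality \eqref{gap} holds for every element of $\A z$, and in the last step one takes $q\in\B z^*\cap(-\A z^*)$.
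\end{itemize}
\end{remark}

If $\B$ is the normal cone operator $N_\CC$ of a nonempty closed convex set $\CC$, then $(\nabla g+\mu\B)^{-1}=\Proj^g_\CC\circ\nabla g^*$ and $S$ is the set
\[
VI(\CC,\A):=\{v\in\CC:\langle\A v,x-v\rangle\ge0\ \ \forall x\in\CC\}.
\]

\begin{cor}\label{VI}
Let Assumption \ref{ass} hold with $\B=N_\CC$, and let $VI(\CC,\A)\ne\emptyset$. Then both algorithms converge strongly to the Bregman projection of $u$ onto $VI(\CC,\A)$.
\end{cor}

\subsection{Rate of Convergence}
For a nonempty bounded set $\mathcal K\subset G(\B)$, define the restricted gap
\[
\operatorname{Gap}_{\mathcal K}(x):=\sup_{(z,q)\in\mathcal K}\langle\A z+q,x-z\rangle .
\]
By Lemma \ref{max}, $x\in S$ if and only if $\operatorname{Gap}_{\mathcal K}(x)\le0$ for every such $\mathcal K$. In every reflexive space, \eqref{gap} gives the a posteriori bound
\begin{equation}\label{apost}
\operatorname{Gap}_{\mathcal K}(\bar x_n)\le C_{\mathcal K}/t_{n+1}.
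\end{equation}
To obtain a bound in terms of $n$, we impose moduli on $g$ and $\A$. The algorithm does not need to know them.

\begin{ass}\label{assR}
There are $p\ge2$, $\nu\in(0,1]$ and $\gamma,L>0$ such that
\[
D_g(x,y)\ge\frac\gamma p\|x-y\|^p\quad\mbox{and}\quad\|\A x-\A y\|\le L\|x-y\|^\nu\qquad\forall x,y\in\X .
\]
\end{ass}

The first inequality holds for $g=\frac1p\|\cdot\|^p$ on $L^p$, $p\ge2$. The setting of \cite{IRS} is contained in the case $p=2$, $\nu=1$. Put $\theta:=1+\mu/t_1$, so that $t_{k+1}\le\theta t_k$ for all $k$, and define
\[
\omega(\lambda):=\sup_{a,b\ge0}\Big\{\theta\lambda La^\nu b-\frac{(1-\sigma)\gamma}{2p}(a^p+b^p)\Big\}\in[0,\infty].
\]

\begin{lemma}\label{run}
Under Assumptions \ref{ass} and \ref{assR}, the left-hand side of \eqref{test2} is at most $\omega(\mu_j)\sum_{k=m}^nt_k$.
\end{lemma}
\begin{proof}
Within this proof, put $\hat x_{n+1}:=x_n$, $d_k:=\|x_k-\hat x_k\|$ for $m\le k\le n$, and $d_{n+1}:=\|v_{n+1}-x_n\|$. Let $c_k:=\nabla g(\hat x_k)-\nabla g(v_k)$. Then $c_m=0$, and $\|c_{k+1}\|\le\mu_jLd_k^\nu$ for $m\le k\le n$ by \eqref{refl}. Identities \eqref{3P} and \eqref{2P} give
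\begin{align*}
D_g(x_k,v_k)&=D_g(x_k,\hat x_k)+D_g(\hat x_k,v_k)+\langle c_k,x_k-\hat x_k\rangle,\\
D_g(x_n,v_{n+1})&=-D_g(v_{n+1},x_n)-\langle c_{n+1},v_{n+1}-x_n\rangle .
\end{align*}
Since $x_k=\hat x_{k+1}$ and $\hat x_m=v_m$, the terms $t_kD_g(\hat x_k,v_k)$ telescope, and the left-hand side of \eqref{test2} equals
\[
-\sum_{k=m}^nt_k\big[(1-\sigma)D_g(x_k,\hat x_k)+\langle c_k,x_k-\hat x_k\rangle\big]
-t_{n+1}\big[D_g(v_{n+1},x_n)+\langle c_{n+1},v_{n+1}-x_n\rangle\big].
\]
By Assumption \ref{assR}, this is at most
\[
\mu_jL\sum_{k=m}^nt_{k+1}d_k^\nu d_{k+1}-\frac{(1-\sigma)\gamma}{p}\sum_{k=m}^{n+1}t_kd_k^p
\le\sum_{k=m}^nt_k\Big[\theta\mu_jLd_k^\nu d_{k+1}-\frac{(1-\sigma)\gamma}{2p}(d_k^p+d_{k+1}^p)\Big],
\]
where we used $t_k\le t_{k+1}\le\theta t_k$. Each bracket is at most $\omega(\mu_j)$.
\end{proof}

\begin{theorem}\label{rate}
Let Assumptions \ref{ass} and \ref{assR} hold, and run Algorithm \ref{al2}.
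\begin{enumerate}
\item[(i)] Only finitely many iterations are basic. For every nonempty bounded $\mathcal K\subset G(\B)$ there is a constant $C$ such that
\[
\operatorname{Gap}_{\mathcal K}(\bar x_n)\le C\,n^{-\frac{1+\nu}p}(\log n)^{1-\frac{1+\nu}p}\qquad\forall n\ge2.
\]
\item[(ii)] Let $p=2$ and $\nu=1$. Then there are only finitely many stages, and stage $0$ never ends if $2\theta\mu L\le(1-\sigma)\gamma$. If $S\ne\emptyset$, then $x_n\to\Proj^g_S(u)$ strongly and
\[
\min_{n/2\le k\le n}\|x_k-x_{k-1}\|=o(1/\sqrt n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\kappa:=\frac p{1+\nu}-1\ge0$. The letters $c$ and $C$ denote positive constants independent of $n$ and $j$.

If $\kappa=0$, that is, if $p=2$ and $\nu=1$, then $2ab\le a^2+b^2$ gives
\begin{equation}\label{omega0}
\omega(\lambda)=0\qquad\mbox{whenever}\quad2\theta\lambda L\le(1-\sigma)\gamma .
\end{equation}
If $\kappa>0$, put $s=\max\{a,b\}$. The expression defining $\omega(\lambda)$ is at most $\theta\lambda Ls^{1+\nu}-cs^p$, which is positive only if $s^{1+\nu}\le C\lambda^{1/\kappa}$. Hence $\omega(\lambda)\le C\lambda^{1+1/\kappa}$.

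Suppose that \eqref{test2} fails at index $n$ of stage $j$. By Lemma \ref{run}, $t_n\,\omega(\mu_j)>\mu_j/\log(\theta t_n)$. In both cases this implies $\mu_j\ge c(t_n\log t_n)^{-\kappa}$. Now $\mu_{j+1}=\mu_j/2$, $\mu_0=\mu$, and $\{t_n\}$ is increasing. After decreasing $c$, we therefore have
\begin{equation}\label{lower}
\mu_{j(n)}\ge c\,(t_n\log t_n)^{-\kappa}\qquad\forall n .
\end{equation}

(i) By \eqref{lower}, $j(n)\le C\log t_n$. Iteration $n$ is basic only if $t_n<j(n)$. Since $t_n\to\infty$, this happens only finitely often. For large $n$ we thus have $\tau_n=\mu_{j(n)}$. Using \eqref{lower} and $t_n\le t_1+\mu n$, we get
\[
t_{n+1}^{1+\kappa}-t_n^{1+\kappa}\ge t_n^\kappa\tau_n\ge c(\log n)^{-\kappa}
\]
for large $n$. Summation gives $t_{n+1}^{1+\kappa}\ge c\,n(\log n)^{-\kappa}$ for $n\ge2$. Since $1+\kappa=p/(1+\nu)$, the estimate follows from \eqref{apost}.

(ii) By Lemma \ref{run} and \eqref{omega0}, a stage with $2\theta\mu_jL\le(1-\sigma)\gamma$ never ends. This proves the first assertion. In the last stage the step size is constant, so $ck\le t_k\le Ck$ and $s_k\ge ck\|x_k-x_{k-1}\|^2$ for large $k$. If $S\neq\emptyset$, Theorem \ref{main}(i) gives $\sum_{k\le n}s_k=o(n)$, and hence
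\[
\sum_{n/2\le k\le n}\|x_k-x_{k-1}\|^2\to0 .
\]
This yields the stated rate, and also $\|x_n-x_{n-1}\|\to0$. By \eqref{refl}, $\nabla g(x_n)-\nabla g(v_{n+1})\to0$. As $v_n\to\Proj^g_S(u)$ and both $\nabla g$ and $\nabla g^*$ are continuous, $\{x_n\}$ has the same limit.
\end{proof}

In particular, for the constant step sizes of \cite{IRS} no test is needed.

\begin{cor}\label{const}
Let Assumption \ref{ass} hold and let $S\ne\emptyset$. Suppose that $g$ is $\gamma$-strongly convex, $\A$ is $L$-Lipschitz and $0<\mu<\gamma/(2L)$. Choose $N\ge2/\mu$ with $2\mu L(1+1/N)<\gamma$. Put $\alpha_n=1/(n+1+N)$ and $x_{-1}=x_0=u$, and define, for $n\ge0$,
\begin{equation}\label{AFRB}
x_{n+1}=(\nabla g+\mu\B)^{-1}\Big(\alpha_n\nabla g(u)+(1-\alpha_n)\big[\nabla g(x_n)-\mu(\A x_n-\A x_{n-1})\big]-\mu\A x_n\Big).
\end{equation}
Then $x_n\to\Proj^g_S(u)$ strongly, and $\min_{n/2\le k\le n}\|x_k-x_{k-1}\|=o(1/\sqrt n)$.
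\end{cor}
\begin{proof}
Take $t_1=N\mu$, so that $\theta=1+1/N$, and take $\sigma=1-2\theta\mu L/\gamma$. By Theorem \ref{rate}(ii), Algorithm \ref{al2} stays in part (b) of stage $0$. By \eqref{refl}, its points $x_n$ are those of \eqref{AFRB}, and Theorem \ref{rate}(ii) gives the conclusion.
\end{proof}

\section{Application to Generalized Nash Equilibrium Problems}\label{Se5}

We consider a variant of the gas market in \cite[Section 5]{IRS} whose production costs grow faster than quadratically. Let $p>2$. Firm $i\in\{1,\dots,M\}$ chooses a production schedule $x_i\in L^p(0,1)$. Private and shared constraints require $x=(x_1,\dots,x_M)$ to lie in a nonempty, bounded, closed and convex subset $\CC$ of $\X=L^p(0,1)^M$. The loss of firm $i$ is
\[
J_i(x)=\int_0^1\Big[\Big(\sum_{k=1}^Ma_{ik}x_k-\pi_i\Big)x_i+\frac{c_i}p|x_i|^p\Big]dt ,
\]
where $a_{ik},\pi_i,c_i\in L^\infty(0,1)$ and $c_i\ge0$. We assume that the symmetric part of the matrix $(a_{ik})+\operatorname{diag}(a_{ii})$ is positive semidefinite almost everywhere. A point $x\in\CC$ is a generalized Nash equilibrium if no firm can lower its loss by a unilateral change that stays in $\CC$.

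The derivatives of the losses with respect to the firms' own variables form the operator $\A:\X\to\X^*$ given by
\[
(\A x)_i=\sum_{k=1}^Ma_{ik}x_k+a_{ii}x_i-\pi_i+c_i|x_i|^{p-2}x_i .
\]
It is monotone and continuous. The maximal monotone operator $\A+N_\CC$ has bounded domain and is therefore surjective \cite{Rock70}, so $VI(\CC,\A)\ne\emptyset$. Since $a_{ii}\ge0$, each $J_i$ is convex in $x_i$. Testing the variational inequality with unilateral changes shows that every point of $VI(\CC,\A)$ is an equilibrium.

The results of \cite{IRS} do not apply on $\X$. It has no continuous strongly convex kernel, and $\A$ is not Lipschitz unless all $c_i$ vanish. Corollary \ref{VI} does apply, with $g(x)=\frac1p\sum_i\|x_i\|_p^p$, for which $\nabla g$ and $\nabla g^*$ are pointwise power maps. Hence both algorithms converge in the norm of $\X$ to a generalized Nash equilibrium.

\section{Conclusions}\label{Se6}

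Whenever the MIP \eqref{MIP} has a solution and $\A$ is hemicontinuous, a solution can be approximated in norm, in every reflexive Banach space, with one value of $\A$ and one Bregman resolvent of $\B$ per iteration. For strongly convex kernels and Lipschitz operators, our second method reduces to an anchored forward-reflected-backward iteration. For $p$-uniformly convex kernels and H\"older operators it has an explicit polynomial rate. In a general reflexive space we have only the a posteriori estimate \eqref{apost}, and we claim no rate in terms of $n$. We also do not know whether the basic iterations in Algorithm \ref{al2} can be omitted in that generality.

\end{document}
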